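\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{Maximal correlation and entropy contraction for\\ Marshall--Olkin distributions with arbitrary shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B\"ucher and Staud (2025) determined the maximal correlation coefficient of the bivariate Marshall--Olkin distribution, which is built from three exponential shocks. We determine it for arbitrary independent shocks. For shocks without atoms, we also identify the sharp contraction constants of all power entropies between the relative entropy and the variance, for any two groups of components in any dimension. As an application, we obtain the maximal correlation of overlapping block maxima for every parent distribution.
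\end{abstract}

\section{Introduction}

In the shock model of \citet{MO67}, two components fail at the times
\begin{equation}\label{eq:model}
X_1=Z_1\wedge Z_{12},\qquad X_2=Z_2\wedge Z_{12},
\end{equation}
where the individual shocks $Z_1,Z_2$ and the common shock $Z_{12}$ are independent. Classically, they are exponential with rates $\lambda_1,\lambda_2,\lambda_{12}$. This excludes ageing and discrete time, and the model with general shock laws has therefore been studied under the name of generalized Marshall--Olkin distribution \citep{LP11,LL14}. We are interested in its maximal correlation coefficient
\[
R(X_1,X_2)=\sup_{f,g}\operatorname{Corr}(f(X_1),g(X_2)),
\]
where $f(X_1)$ and $g(X_2)$ must have finite positive variance. We put $R=0$ if one of the variables is constant.

For exponential shocks, \citet{BS25} confirmed a conjecture of \citet{LLG16} by proving
\begin{equation}\label{eq:BS}
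R(X_1,X_2)=\sqrt{\phi\psi},\qquad
\phi=\frac{\lambda_{12}}{\lambda_1+\lambda_{12}},\quad
\psi=\frac{\lambda_{12}}{\lambda_2+\lambda_{12}}.
\end{equation}
In the symmetric case $\phi=\psi$, a continuum of canonical correlations had been found by \citet{Cu05,Cu15}. \citet{CC24} reproved the upper bound in \eqref{eq:BS} and asked about minima of overlapping samples from other distributions. In \citet{CC25}, they settled five cases: independent Bernoulli or geometric observations, and independent and identically distributed (iid) continuous, binomial or Poisson observations.

Our first main result, Theorem~\ref{thm:biv} in Section~\ref{sec:biv}, gives $R(X_1,X_2)$ without any assumption on the three shock laws. For shocks with locally integrable hazard rates on $[0,\infty)$ it reads, with $0/0=0$,
\begin{equation}\label{eq:hazard}
R(X_1,X_2)=\esssup_{t>0}
\frac{\lambda_{12}(t)\exp\{-\frac12\int_0^t(\lambda_1+\lambda_2)(s)\diff s\}}
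{\sqrt{\lambda_1(t)+\lambda_{12}(t)}\sqrt{\lambda_2(t)+\lambda_{12}(t)}}.
\end{equation}
The proof diagonalizes the covariance by means of an isometry from survival analysis \citep{RW88,EJ90}.

Our second main result strengthens \eqref{eq:BS} already for exponential shocks. Let $\Phi_p(u)=u^p$ for $p>1$, let $\Phi_1(u)=u\log u$, and write $\Ent_p(W)=\E\Phi_p(W)-\Phi_p(\E W)$. Denote by $\eta_p(X\to Y)$ the smallest $\eta\ge0$ such that
\begin{equation}\label{eq:sdpi}
\Ent_p(\E[f(X)\mid Y])\le\eta\,\Ent_p(f(X))
\end{equation}
for all $f\ge0$ with $\E\Phi_p(f(X))<\infty$. Then $\eta_2=R^2$, while $\eta_1$ is the constant in the strong data processing inequality for the Kullback--Leibler divergence. See \citet{AG76,Ra16,BG18} for these constants, and \citet{SW22} for inequalities of this type for Poisson processes. In the setting of \eqref{eq:BS}, we prove that
\begin{equation}\label{eq:classical}
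\eta_p(X_1\to X_2)=\phi\,\psi^{p-1},\qquad 1\le p\le2.
\end{equation}
This is a special case of Theorem~\ref{thm:multi} in Section~\ref{sec:multi}, which concerns any two groups of components of a $d$-variate model with arbitrary atomless shocks. It identifies $\eta_p^{1/p}$ with the norm of a linear operator that involves only the simultaneous failures of the two groups. We evaluate this norm when $p=1$, when a single shock links the groups, and when the shocks are exponential. We do not claim a closed form in the remaining cases.

Section~\ref{sec:blocks} applies Theorem~\ref{thm:biv} to block maxima of iid observations. It answers the question of Chang and Chen for every distribution, and gives the best constant in the variance inequality between sliding and disjoint blocks for every block size.

\section{The maximal correlation for arbitrary shocks}\label{sec:biv}

Let $Z_1,Z_2,Z_{12}$ be independent with values in $(-\infty,\infty]$, where the value $\infty$ means that the shock never occurs. Denote their distribution functions by $F_1,F_2,F_{12}$, and that of $X_j$ in \eqref{eq:model} by $H_j$. A bar indicates a survival function, so that $\bar H_j=\bar F_j\bar F_{12}$. Let $m$ be the law of $Z_{12}$ restricted to $J=\{t\in\R:\bar H_1(t)\bar H_2(t)>0\}$. The constants in \eqref{eq:BS} are replaced by the functions
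\[
\phi(t)=\Prob(Z_{12}\le Z_1\mid X_1=t),\qquad
\psi(t)=\Prob(Z_{12}\le Z_2\mid X_2=t).
\]
Equivalently,
\begin{equation}\label{eq:phi}
\phi(t)\diff H_1(t)=\bar F_1(t-)\diff F_{12}(t),\qquad
\psi(t)\diff H_2(t)=\bar F_2(t-)\diff F_{12}(t).
\end{equation}
In particular, $\phi$ and $\psi$ are well defined and positive $m$-almost everywhere.

\begin{theorem}\label{thm:biv}
Let $\rho(t)=\{\phi(t)\psi(t)\bar F_1(t)\bar F_2(t)\}^{1/2}$. For arbitrary independent shocks,
\[
R(X_1,X_2)=\esssup_{t\in J}\rho(t),
\]
where the essential supremum refers to $m$ and is zero if $m=0$. If $R=R(X_1,X_2)>0$, then $R$ is attained by some pair $f,g$ if and only if $m(\{\rho=R\})>0$.
\end{theorem}

If hazard rates exist, then $\phi=\lambda_{12}/(\lambda_1+\lambda_{12})$ and $\psi=\lambda_{12}/(\lambda_2+\lambda_{12})$ as functions of $t$, which gives \eqref{eq:hazard}. For constant rates, $\rho$ is non-increasing and we recover \eqref{eq:BS}. In general the supremum is not located at the left endpoint. For example, $\lambda_1=\lambda_2=1$ and the Weibull rate $\lambda_{12}(t)=2t$ give $\rho(t)=2te^{-t}/(1+2t)$ and $R=\rho(1/2)=1/(2\sqrt e)$, although $\sup_t\phi(t)\psi(t)=1$.

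We need one lemma, a version of the isometry of \citet{RW88} and \citet{EJ90}. Write $L_0^2(X)$ for the space of centred square-integrable functions of $X$.

\begin{lemma}\label{lem:iso}
Let $X$ take values in $(-\infty,\infty]$ and have distribution function $H$. Let $\nu_X$ be the measure on $J_X=\{t\in\R:\bar H(t)>0\}$ with $\nu_X((-\infty,s])=1/\bar H(s)-1$. Then
\begin{equation}\label{eq:nu}
\diff\nu_X(t)=\frac{\diff H(t)}{\bar H(t)\bar H(t-)},
\end{equation}
and there is a unitary map $U_X\colon L_0^2(X)\to L^2(\nu_X)$ which sends $e_s(X)=\one\{X>s\}/\bar H(s)-1$ to $\one_{(-\infty,s]}$ for every $s\in J_X$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:nu} is the Stieltjes product rule applied to $\bar H\cdot(1/\bar H)=1$. For $s,u\in J_X$,
\[
\E[e_s(X)e_u(X)]=\frac{\bar H(s\vee u)}{\bar H(s)\bar H(u)}-1=\nu_X((-\infty,s\wedge u]),
\]
so the assignment preserves inner products. If $W\in L_0^2(X)$ is orthogonal to all $e_s(X)$, then $\E[W\one\{X>s\}]=0$ for all $s\in\R$, and hence $W=0$. In the same way, the functions $\one_{(-\infty,s]}$ span a dense subspace of $L^2(\nu_X)$. The assignment therefore extends to a unitary map.
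\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:biv}]
Write $\nu_j=\nu_{X_j}$, and let $\nu$ be the restriction of $\nu_{Z_{12}}$ to $J$. This measure is $\sigma$-finite and has the same null sets as $m$. By \eqref{eq:phi} and \eqref{eq:nu},
\begin{equation}\label{eq:w}
\diff\nu=w_1\diff\nu_1=w_2\diff\nu_2\quad\text{on }J,
\qquad\text{where } w_1=\phi\bar F_1,\ w_2=\psi\bar F_2.
\end{equation}
Note that $w_1,w_2\le1$ and $\rho=\sqrt{w_1w_2}$. For $s\in J_{X_1}$ and $u\in J_{X_2}$, we have $s\wedge u\in J$ and
\[
\E[e_s(X_1)e_u(X_2)]
=\frac{\bar F_1(s)\bar F_2(u)\bar F_{12}(s\vee u)}{\bar H_1(s)\bar H_2(u)}-1
=\frac1{\bar F_{12}(s\wedge u)}-1=\nu((-\infty,s\wedge u]).
\]
It follows that, for all $f(X_1)\in L_0^2(X_1)$ and $g(X_2)\in L_0^2(X_2)$,
\begin{equation}\label{eq:diag}
\Cov(f(X_1),g(X_2))=\int_J ab\diff\nu,\qquad a=U_{X_1}f,\quad b=U_{X_2}g.
\end{equation}
Indeed, both sides are bounded bilinear forms by \eqref{eq:w}, and they agree on families with dense span.

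Let $\rho^*=\esssup\rho$. By \eqref{eq:w} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\int_J|ab|\diff\nu=\int_J\rho\,\frac{|ab|}{\sqrt{w_1w_2}}\diff\nu
\le\rho^*\int_J\frac{|ab|}{\sqrt{w_1w_2}}\diff\nu
\le\rho^*\|a\|_{L^2(\nu_1)}\|b\|_{L^2(\nu_2)},
\end{equation}
so $R\le\rho^*$. Conversely, suppose that $m(\{\rho\ge c\})>0$, and pick $C\subset J\cap\{\rho\ge c\}$ with $0<\nu(C)<\infty$. The functions $a=\sqrt{w_1}\one_C$ and $b=\sqrt{w_2}\one_C$ both have squared norm $\nu(C)$. By Lemma~\ref{lem:iso} they correspond to a pair $f,g$, whose correlation is $\nu(C)^{-1}\int_C\rho\diff\nu\ge c$. Thus $R=\rho^*$, and $R$ is attained if $m(\{\rho=\rho^*\})>0$. If instead $\rho<\rho^*$ almost everywhere, then the first inequality in \eqref{eq:cs} is strict whenever the covariance is non-zero, so $R$ is not attained.
\end{proof}

\section{Entropy contraction in any dimension}\label{sec:multi}

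Consider now $d$ components and independent shocks $Z_S$ with values in $(0,\infty]$, one for each non-empty $S\subset\{1,\dots,d\}$. We assume throughout this section that the shocks have no atoms in $(0,\infty)$ and that the lifetimes
\[
X_i=\min_{S\ni i}Z_S,\qquad i=1,\dots,d,
\]
are finite almost surely. In particular, distinct shocks almost surely do not occur at the same finite time.

Fix non-empty sets $A,B\subset\{1,\dots,d\}$. Let $X_A=(X_i)_{i\in A}$, and let $\cT_A=\{X_i:i\in A\}$ be the set of failure times in $A$, without multiplicities. Define a finite measure $\mu_A$ on $(0,\infty)\times(0,\infty)^A$ by
\[
\int h\diff\mu_A=\E\sum_{t\in\cT_A}h(t,X_A),
\]
and use the same notation for $B$. Let $\kappa(y,\mathrm dx)$ be a regular conditional distribution of $X_A$ given $X_B=y$. We define the \emph{tie operator} $T$ by
\[
Th(t,y)=\int h(t,x)\one\{x_i=t\text{ for some }i\in A\}\,\kappa(y,\mathrm dx).
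\]
For $h,k\ge0$ it satisfies
\begin{equation}\label{eq:tie}
\int k\,Th\diff\mu_B=\E\sum_{t\in\cT_A\cap\cT_B}h(t,X_A)k(t,X_B).
\end{equation}
By H\"older's inequality, $T$ maps $L^p(\mu_A)$ to $L^p(\mu_B)$ with a norm $\|T\|_p\le1$. We write $q$ for the exponent conjugate to $p$.

\begin{theorem}\label{thm:multi}
For every $p\in[1,2]$, we have $\eta_p(X_A\to X_B)=\|T\|_p^p$. In particular, $R(X_A,X_B)=\|T\|_2$.
\end{theorem}

\begin{corollary}\label{cor:explicit}
\begin{enumerate}
\item[(a)] We have
\[
\eta_1(X_A\to X_B)=\max_{i\in A}\,\esssup\Prob(X_i=X_j\text{ for some }j\in B\mid X_A).
\]
\item[(b)] Suppose that the shocks hitting both $A$ and $B$ are almost surely infinite, except for one shock $Z$. Let $\pi_A(t,x)=\Prob(Z=t\mid X_A=x)$ if $t$ is a coordinate of $x$, let $\pi_A(t,x)=0$ otherwise, and define $\pi_B$ likewise. Then, for $p\in(1,2]$,
\[
\eta_p(X_A\to X_B)=\esssup\alpha(Z)^{p-1}\beta(Z),
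\]
where $\alpha(t)=\E[\pi_A(t,X_A)^{q-1}\mid Z=t]$ and $\beta(t)=\E[\pi_B(t,X_B)^{p-1}\mid Z=t]$.
\item[(c)] Suppose that each $Z_S$ is exponential with rate $\lambda_S\ge0$. For non-empty $I\subset A$ and $K\subset B$, let
\[
a_I=\sum_{S\cap A=I}\lambda_S,\qquad b_K=\sum_{S\cap B=K}\lambda_S,\qquad
c_{IK}=\sum_{S\cap A=I,\ S\cap B=K}\lambda_S.
\]
Then, for $p\in[1,2]$, we have $\eta_p(X_A\to X_B)=\|\Gamma\|_{\ell^p\to\ell^p}^p$, where $\Gamma$ is the matrix with entries $\Gamma_{KI}=c_{IK}a_I^{-1/p}b_K^{-1/q}$, indexed by the sets with $a_I,b_K>0$.
\end{enumerate}
\end{corollary}

Take $d=2$, $A=\{1\}$ and $B=\{2\}$. Then $\Prob(X_1=X_2\mid X_1=t)=\phi(t)\bar F_2(t)$ in (a), while $\alpha=\phi^{q-1}\bar F_1$ and $\beta=\psi^{p-1}\bar F_2$ in (b). Hence, in the notation of Section~\ref{sec:biv},
\[
\eta_p(X_1\to X_2)=\esssup_{t\in J}\,\phi(t)\bar F_2(t)\{\psi(t)\bar F_1(t)\}^{p-1},\qquad1\le p\le2,
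\]
which contains \eqref{eq:classical}. The restriction $p\le2$ is needed. Inserting $f=1+\varepsilon f_0$ with bounded $f_0$ into \eqref{eq:sdpi} and letting $\varepsilon\to0$ shows that $\eta_p\ge R^2$ for every $p$, so \eqref{eq:classical} is false for $p>2$ and $\phi,\psi\in(0,1)$.

The proof of Theorem~\ref{thm:multi} rests on two lemmas about the function
\[
D(u,v)=\Phi_p(u)-\Phi_p(v)-\Phi_p'(v)(u-v)\ge0.
\]
Expanding an entropy along a martingale and using the joint convexity of $D$ is a known route to Sobolev-type inequalities for jump processes \citep{Wu00,Ch04}. For the sharp constant we need convexity of the $p$-th root of $D$.

\begin{lemma}\label{lem:convex}
For $p\in[1,2]$, the function $D^{1/p}$ is convex on $(0,\infty)^2$.
\end{lemma}

\begin{proof}
With $\delta(u)=D(u,1)$, the function $D(u,v)^{1/p}=v\,\delta(u/v)^{1/p}$ is the perspective of $\delta^{1/p}$. It thus suffices to show that $\delta^{1/p}$ is convex, which is clear for $p=1$. For $p>1$ we have $\delta(u)=u^p-1-p(u-1)$, and at $u\ne1$ the second derivative of $\delta^{1/p}$ has the sign of
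\[
p\,\delta(u)\delta''(u)-(p-1)\delta'(u)^2=p^2(p-1)\{(2-p)u^{p-1}+(p-1)u^{p-2}-1\}.
\]
This is non-negative by the inequality of arithmetic and geometric means with weights $2-p$ and $p-1$. So $\delta^{1/p}$ is convex on both sides of $1$. It is continuous and minimal at $1$, and hence convex on $(0,\infty)$.
\end{proof}

Let $\cF_t$ be the $\sigma$-field generated by all events $\{Z_S\le s\}$ with $s\le t$.

\begin{lemma}\label{lem:mart}
Let $f$ be a bounded measurable function on $(0,\infty)^A$. There is a measurable function $\hat f(t,x)$ with values in $[\inf f,\sup f]$ and with the following properties.
\begin{enumerate}
\item[(i)] For each $t\ge0$, we have $\hat f(t,X_A)=\E[f(X_A)\mid\cF_t]$ almost surely.
\item[(ii)] For almost every value $x$ of $X_A$, the path $\hat f(\cdot,x)$ is right-continuous, has finite variation, and jumps only at coordinates of $x$.
\item[(iii)] If $\inf f>0$, then $\Ent_p(f(X_A))=\int D(\hat f(t,x),\hat f(t-,x))\diff\mu_A(t,x)$.
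\end{enumerate}
\end{lemma}

\begin{proof}
For non-empty $I\subset A$, let $V_I=\min_{i\in I}X_i$. Given $(t,x)$, put $I=\{i\in A:x_i>t\}$ and
\begin{equation}\label{eq:fhat}
\hat f(t,x)=\frac{\E[f(x_{A\setminus I},X_I)\one\{V_I>t\}]}{\Prob(V_I>t)}.
\end{equation}
If $I$ is empty or the denominator vanishes, put $\hat f(t,x)=f(x)$.

The event that exactly the components $I$ of $A$ survive time $t$ belongs to $\cF_t$. On this event, $X_{A\setminus I}$ is determined by $\cF_t$, and all shocks hitting $I$ exceed $t$. By independence, the conditional law of these shocks given $\cF_t$ is then their law given that they all exceed $t$, that is, given $\{V_I>t\}$. Since they determine $X_I$, we obtain (i).

For fixed $I$ and $x$, the numerator and the denominator in \eqref{eq:fhat} are continuous and of finite variation in $t$, because $V_I$ has no atoms. For the same reason, for almost every $x$, the denominator is positive up to and including $t=\min_{i\in I}x_i$. As $I$ changes only at the coordinates of $x$, we obtain (ii).

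The process $M_t=\hat f(t,X_A)$ is a bounded right-continuous martingale of finite variation, with $M_0=\E f(X_A)$ and $M_\infty=f(X_A)$. The change of variables formula \citep[Chapter~II]{Pr05} gives
\[
\Phi_p(M_\infty)-\Phi_p(M_0)=\int_{(0,\infty)}\Phi_p'(M_{t-})\diff M_t+\sum_{t\in\cT_A}D(M_t,M_{t-}).
\]
The integrand is bounded and predictable and $M$ is square-integrable, so the integral has mean zero. Taking expectations yields (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Write $\eta_p=\eta_p(X_A\to X_B)$, which is at most $1$ by Jensen's inequality. We first show that $\eta_p\ge\|T\|_p^p$. Since $T$ preserves positivity, it suffices to prove
\begin{equation}\label{eq:lower}
\|Th\|_p^p\le\eta_p\|h\|_p^p\qquad\text{whenever }0\le h\le1\text{ and }\|h\|_1>0.
\end{equation}
The distribution function $G(t)=\{1-e^{-t}+\sum_{i=1}^d\Prob(X_i\le t)\}/(d+1)$ is continuous and strictly increasing on $[0,\infty)$. For $n\ge2$ and $\ell=1,\dots,n$, let $C_\ell=\{t>0:\ell-1<nG(t)\le\ell\}$ and
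\[
W_\ell=\sum_{t\in\cT_A\cap C_\ell}h(t,X_A),\qquad
W_\ell'=\sum_{t\in\cT_B\cap C_\ell}Th(t,X_B).
\]
Then $\sum_\ell W_\ell\le d$, $\sum_\ell\E W_\ell=\|h\|_1$ and $\E W_\ell\le\varepsilon_n:=(d+1)/n$. Dropping from $W_\ell$ the terms with $t\notin\cT_B$ shows that $\E[W_\ell\mid X_B]\ge W_\ell'$. Moreover, each $W_\ell$ is a function of $X_A$, so
\begin{equation}\label{eq:sum}
\sum_{\ell=1}^n\Ent_p(\E[W_\ell\mid X_B])\le\eta_p\sum_{\ell=1}^n\Ent_p(W_\ell).
\end{equation}

Let $p>1$. Then $\sum_\ell(\E W_\ell)^p\le\varepsilon_n^{p-1}\|h\|_1\to0$ as $n\to\infty$. Since $u\mapsto u^p$ is superadditive, $\sum_\ell\E[(W_\ell')^p]\ge\|Th\|_p^p$. Distinct points of $\cT_A$ eventually lie in distinct sets $C_\ell$, so $\sum_\ell\E[W_\ell^p]\to\|h\|_p^p$ by bounded convergence. Thus \eqref{eq:lower} follows from \eqref{eq:sum}.

Let $p=1$. The bound $\sum_\ell W_\ell\le d$ and the convexity of $\Phi_1$ give
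\[
\sum_\ell\Ent_1(W_\ell)\le d\log d+\|h\|_1\log(n/\|h\|_1).
\]
To bound the left side of \eqref{eq:sum}, note that $\Ent_1(W)=\E D(W,\E W)$ if $\E W>0$, and that
\[
D(u,v)\ge u'\log(u'/\varepsilon_n)-u'\qquad\text{for }0\le u'\le u,\quad 0<v\le\varepsilon_n.
\]
Indeed, the right side is non-positive if $u'\le\varepsilon_n$, and otherwise $D(u,v)\ge D(u',v)\ge u'\log(u'/v)-u'$. We apply this with $u=\E[W_\ell\mid X_B]$, $u'=W_\ell'$ and $v=\E W_\ell$; indices with $\E W_\ell=0$ contribute nothing. Since $u'\log u'-u'\ge-1$ and at most $d$ of the $W_\ell'$ are non-zero, we get
\[
\sum_\ell\Ent_1(\E[W_\ell\mid X_B])\ge\|Th\|_1\log(1/\varepsilon_n)-d.
\]
Dividing \eqref{eq:sum} by $\log n$ and letting $n\to\infty$ proves \eqref{eq:lower} in this case as well.

We turn to the inequality $\eta_p\le\|T\|_p^p$. It suffices to verify \eqref{eq:sdpi} for $f$ bounded away from $0$ and $\infty$. The general case then follows by passing to $(f\wedge n)\vee n^{-1}$, with dominated convergence on the right side and Fatou's lemma on the left. Let $g(y)=\int f(x)\kappa(y,\mathrm dx)$, and let $\hat f$ and $\hat g$ be given by Lemma~\ref{lem:mart} for $A$ and $B$, respectively.

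Consider the orthogonal projections $P_t=\E[\,\cdot\mid\cF_t]$ and $Q=\E[\,\cdot\mid X_B]$ in $L^2(\Prob)$. By Lemma~\ref{lem:mart}(i) for $B$, the range of $Q$ is invariant under $P_t$, that is, $P_tQ=QP_tQ$. Taking adjoints shows that $P_tQ=QP_t$. (This is the immersion property of \citealp{BY78}.) Applied to $f(X_A)$, it gives, for almost every value $y$ of $X_B$ and all rational $t\ge0$, the first of the two identities
\[
\hat g(t,y)=\int\hat f(t,x)\,\kappa(y,\mathrm dx),\qquad
\hat g(t-,y)=\int\hat f(t-,x)\,\kappa(y,\mathrm dx).
\]
For almost every $y$, Lemma~\ref{lem:mart}(ii) applies to $\hat g(\cdot,y)$, and to $\hat f(\cdot,x)$ for $\kappa(y,\cdot)$-almost every $x$. For such $y$, bounded convergence yields both identities for all $t>0$ simultaneously.

Put $h(t,x)=D(\hat f(t,x),\hat f(t-,x))^{1/p}$, with $h=0$ for the exceptional $x$. This function vanishes unless $t$ is a coordinate of $x$. By Lemma~\ref{lem:convex} and Jensen's inequality,
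\[
D(\hat g(t,y),\hat g(t-,y))^{1/p}\le\int h(t,x)\,\kappa(y,\mathrm dx)=Th(t,y)
\]
for almost every $y$ and all $t>0$. Two applications of Lemma~\ref{lem:mart}(iii) now give
\[
\Ent_p(g(X_B))\le\|Th\|_p^p\le\|T\|_p^p\,\|h\|_p^p=\|T\|_p^p\,\Ent_p(f(X_A)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
By duality, $\|T\|_p$ is the supremum of \eqref{eq:tie} over all $h,k\ge0$ with $\|h\|_p\le1$ and $\|k\|_q\le1$.

(a) Taking $k=1$ gives $\|Th\|_1=\int h\pi\diff\mu_A$ with $\pi(t,x)=\Prob(t\in\cT_B\mid X_A=x)$. Hence $\|T\|_1$ is the essential supremum of $\pi$ under $\mu_A$. This measure has the same null sets as the sum of the laws of $(X_i,X_A)$ over $i\in A$, and the claim follows.

(b) Almost surely, $\cT_A\cap\cT_B\subset\{Z\}$, and $X_A$ and $X_B$ are conditionally independent given $Z$. Conditioning on $X_A$ shows that
\begin{equation}\label{eq:pi}
\E[h(Z,X_A)\one\{Z\in\cT_A\}]=\int h\pi_A\diff\mu_A.
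\end{equation}
In particular, the events $\{Z\in\cT_A\}$ and $\{\pi_A(Z,X_A)>0\}$ agree almost surely. We may therefore assume that $h$ vanishes where $\pi_A$ does, and likewise for $k$ and $\pi_B$. Suppressing the arguments $(Z,X_A)$ and $(Z,X_B)$, the right side of \eqref{eq:tie} becomes $\E[\E(h\mid Z)\E(k\mid Z)]$. By \eqref{eq:pi}, $\|h\|_p^p=\E[h^p/\pi_A]$ and $\|k\|_q^q=\E[k^q/\pi_B]$, where $0/0=0$. The conditional H\"older inequality gives
\[
\E(h\mid Z)\le\alpha(Z)^{1/q}\,\E(h^p/\pi_A\mid Z)^{1/p},\qquad
\E(k\mid Z)\le\beta(Z)^{1/p}\,\E(k^q/\pi_B\mid Z)^{1/q},
\]
and one more use of H\"older's inequality yields $\|T\|_p\le\esssup\alpha(Z)^{1/q}\beta(Z)^{1/p}$.

Conversely, let $c>0$ be such that $C=\{\alpha^{1/q}\beta^{1/p}\ge c\}$ satisfies $\Prob(Z\in C)>0$. For $h=\pi_A^{q-1}\alpha^{-1/p}\one_C$ and $k=\pi_B^{p-1}\beta^{-1/q}\one_C$, we have $\|h\|_p^p=\|k\|_q^q=\Prob(Z\in C)$, while \eqref{eq:tie} is at least $c\,\Prob(Z\in C)$. Thus $\|T\|_p\ge c$.

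(c) Let $X_A^{t,I}$ arise from $X_A$ by replacing $X_i$ with $X_i\wedge t$ for $i\in I$. Put $h_I(t)=h(t,X_A^{t,I})\one\{\max_{i\in I}X_i>t\}$, and define $k_K(t)$ likewise. We claim that
\begin{equation}\label{eq:mecke}
\int k\,Th\diff\mu_B=\E\int_0^\infty\sum_{I,K}c_{IK}h_I(t)k_K(t)\diff t,\qquad
\|h\|_p^p=\E\int_0^\infty\sum_Ia_Ih_I(t)^p\diff t.
\end{equation}
To see this, split the sum in \eqref{eq:tie} according to the shock $Z_S$ that occurs at time $t$. The density of $Z_S$ is $\lambda_S\Prob(Z_S>t)$. By independence, the contribution of $S$ is therefore obtained by restricting to $\{Z_S>t\}$, resetting $Z_S$ to $t$, and integrating against $\lambda_S\diff t$. The reset turns $X_A$ into $X_A^{t,S\cap A}$. For fixed $t$, almost surely, this vector has a coordinate equal to $t$ if and only if $X_i>t$ for some $i\in S\cap A$, and that condition already implies $Z_S>t$. The same holds for $B$, which proves the first formula. The second formula, and its analogue for $\|k\|_q^q$ when $q<\infty$, follow in the same way.

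By the definition of $\Gamma$,
\[
\sum_{I,K}c_{IK}h_Ik_K\le\|\Gamma\|_{\ell^p\to\ell^p}\Big(\sum_Ia_Ih_I^p\Big)^{1/p}\Big(\sum_Kb_Kk_K^q\Big)^{1/q};
\]
for $p=1$ we take $k=1$ and omit the last factor. Together with \eqref{eq:mecke} and H\"older's inequality, this gives $\|T\|_p\le\|\Gamma\|_{\ell^p\to\ell^p}$.

Conversely, given non-negative vectors $(u_I)$ and $(v_K)$, set $u_\emptyset=v_\emptyset=0$ and
\[
h(t,x)=u_{\{i:x_i=t\}}\one\{t\le\varepsilon\},\qquad k(t,y)=v_{\{j:y_j=t\}}\one\{t\le\varepsilon\}.
\]
On the event $\{\min_iX_i>\varepsilon\}$, whose probability tends to $1$ as $\varepsilon\to0$, we have $h_I(t)=u_I$ and $k_K(t)=v_K$ for all $t\le\varepsilon$. Dividing \eqref{eq:mecke} by $\varepsilon$ and letting $\varepsilon\to0$, we find that
\[
\sum_{I,K}c_{IK}u_Iv_K\le\|T\|_p\Big(\sum_Ia_Iu_I^p\Big)^{1/p}\Big(\sum_Kb_Kv_K^q\Big)^{1/q},
\]
again with $v_K=1$ and without the last factor if $p=1$. As $\Gamma$ has non-negative entries, $\|\Gamma\|_{\ell^p\to\ell^p}\le\|T\|_p$.
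\end{proof}

\section{An application to block maxima}\label{sec:blocks}

Maxima over two overlapping blocks of independent observations follow the model \eqref{eq:model} after a change of sign, with the overlap acting as the common shock. Theorem~\ref{thm:biv} thus gives their maximal correlation whatever the laws of the observations are. The answer is particularly simple for a non-degenerate iid real sequence $\xi_1,\xi_2,\dots$, where it depends only on the mass at the upper endpoint $x^*\le\infty$ of the distribution. Let $\theta=\Prob(\xi_1<x^*)\in(0,1]$, and for integers $1\le c\le r$ put
\[
\gamma_{c,r}=\frac{\theta^{-c}-1}{\theta^{-r}-1}\quad\text{if }\theta<1,\qquad
\gamma_{c,r}=\frac cr\quad\text{if }\theta=1.
\]

These numbers also govern the comparison of sliding and disjoint blocks \citep{BSe18}. Fix a block size $r$ and let $Y_i=\max(\xi_i,\dots,\xi_{i+r-1})$. From $n$ observations, one may estimate $\E h(Y_1)$ by averaging over the disjoint blocks or over all blocks. After multiplication by $n/r$, the variances of these estimators converge to
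\[
\sigma^2_{\mathrm{db},r}(h)=\Var h(Y_1)\qquad\text{and}\qquad
\sigma^2_{\mathrm{sb},r}(h)=\frac1r\sum_{|k|<r}\Cov(h(Y_1),h(Y_{1+|k|})),
\]
respectively. For the analogous quantities in the limit $r\to\infty$, the inequality $\sigma^2_{\mathrm{sb}}\le\sigma^2_{\mathrm{db}}$ goes back to \citet{ZVB21}, and \citet{BS25} derived it from \eqref{eq:BS}. Part (b) of the next theorem gives the best constant for each fixed $r$. Part (a), applied to $-\xi_i$, contains all the iid formulas of \citet{CC25}.

\begin{theorem}
\begin{enumerate}
\item[(a)] If $Y$ and $Y'$ are the maxima over blocks of sizes $r$ and $r'$ that share $c\ge1$ observations, then $R(Y,Y')=\sqrt{\gamma_{c,r}\gamma_{c,r'}}$.
\item[(b)] With the supremum taken over all $h$ such that $0<\Var h(Y_1)<\infty$,
\[
\sup_h\frac{\sigma^2_{\mathrm{sb},r}(h)}{\sigma^2_{\mathrm{db},r}(h)}=\frac1r\sum_{|k|<r}\gamma_{r-|k|,r}.
\]
This constant equals $1$ if $\theta=1$, and is smaller than $1$ if $\theta<1$ and $r\ge2$.
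\end{enumerate}
\end{theorem}

\begin{proof}
Take $X_1=-Y$ and $X_2=-Y'$, and let $s(t)=\Prob(-\xi_1>t)$. In \eqref{eq:w}, the measures $\nu$ and $\nu_1$ are the Stieltjes measures of $s^{-c}$ and $s^{-r}$ on $J=\{s>0\}$. Both are carried by $\{t\ge-x^*\}$, where $s(t)\le\theta$. By the chain rule, $w_1(t)$ is the slope of the concave function $y\mapsto y^{c/r}$ between the points $s(t-)^{-r}\ge1$ and $s(t)^{-r}\ge\theta^{-r}$, or its derivative if these points coincide. Such a slope is non-increasing in each endpoint, so $w_1\le\gamma_{c,r}$.

If $\theta<1$, then $w_1=\gamma_{c,r}$ at the point $-x^*$, which is an atom of both measures. If $\theta=1$, then $w_1(t)\to c/r$ as $t\downarrow-x^*$, and both measures charge $J\cap(-x^*,t)$ for every $t>-x^*$. The same statements hold for $w_2$ with $r'$ in place of $r$. Since $\rho=\sqrt{w_1w_2}$, Theorem~\ref{thm:biv} gives (a).

For (b), let $a$ be the image of $h(Y_1)-\E h(Y_1)$ under $U_{-Y_1}$, and let $w^{(k)}$ be the function $w_1$ for $c=r-|k|$. All $Y_i$ have the same law, so \eqref{eq:diag} yields
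\[
\sigma^2_{\mathrm{db},r}(h)=\int a^2\diff\nu_1,\qquad
\sigma^2_{\mathrm{sb},r}(h)=\int a^2\,\frac1r\sum_{|k|<r}w^{(k)}\diff\nu_1.
\]
Every $a\in L^2(\nu_1)$ occurs, so the supremum of the ratio is the essential supremum of $r^{-1}\sum_kw^{(k)}$. We have seen that all $w^{(k)}$ reach their upper bounds $\gamma_{r-|k|,r}$ at $-x^*$, or in the limit $t\downarrow-x^*$, and the formula follows. Finally, $\sum_{|k|<r}(r-|k|)=r^2$, and strict concavity gives $\gamma_{c,r}<c/r$ whenever $\theta<1$ and $c<r$.
\end{proof}

\end{document}
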